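# A short convergence proof for two memoryless weak secant methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim and Leong stated convergence theorems for two memoryless quasi-Newton methods, QNWS1 and QNWS2. The objective is twice continuously differentiable, with uniformly positive definite Hessian and Lipschitz gradient on a convex level set, and every step is assumed to satisfy two decrease inequalities. We prove both theorems by one limit point argument, without uniform eigenvalue bounds or a case distinction on the scaling parameter. For QNWS1, either inequality at each step suffices. For QNWS2, the first inequality at every step suffices, although the update can be indefinite, contrary to a bound used in the original proof. An example shows that this inequality cannot be omitted: with Armijo backtracking alone, QNWS2 can converge to a nonstationary point of a strongly convex function.

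**Keywords:** Memoryless quasi-Newton methods; Weak secant relations; Global convergence; Armijo line search

## 1 Introduction

This article concerns two methods of Lim and Leong [6] for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Write $g=\nabla f$ and $g_k=g(x_k)$. Both methods have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad H_0=I, \tag{1.2}$$

where $H_{k+1}$ depends only on $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In place of the secant equation $H_{k+1}y_k=s_k$, QNWS1 imposes its inner product with $y_k$, following Dennis and Wolkowicz [4]. QNWS2 imposes its inner product with $s_k$.

The main results of [6], Theorems 3.1 and 3.2, state that the two methods converge to the minimizer under Assumption 3.1 below, provided that for all $k$ the steps satisfy

$$f(x_k)-f(x_{k+1})\ge \eta_1\frac{(g_k^Td_k)^2}{\|d_k\|^2} \tag{1.3}$$

and

$$f(x_k)-f(x_{k+1})\ge -\eta_2\,g_k^Td_k, \tag{1.4}$$

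with constants $\eta_1,\eta_2>0$. These are conditions (3.6) and (3.7) of [6]. The first is the usual decrease estimate for exact and Wolfe line searches along descent directions [8]. Armijo backtracking along a descent direction guarantees only that one of the two holds [1].

The only earlier proofs we know are those in [6], which follow the standard route. For each update and each branch of its scaling parameter, they bound the eigenvalues of $H_k$ from above and below. A further lemma converts these bounds into a decrease proportional to $\|g_k\|^2$. This route works for QNWS1. It cannot work for QNWS2, whose matrices may be indefinite: the lower bound (3.26) of [6] is false (Example 4.1).

We pass to a limit instead. If convergence fails, some nonzero limit $\bar g$ of gradients satisfies $\bar g^T\bar H\bar g=0$, where $\bar H$ is itself a matrix given by the update formula. For QNWS1, this matrix is positive definite. For QNWS2, it is positive definite on the hyperplane orthogonal to the limiting step, and (1.3) places $\bar g$ in that hyperplane. This proves both theorems as stated, with weaker requirements on the steps.

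Several ingredients are classical. Limit point arguments are a standard tool for descent methods [12], and (1.3) is used here as in Zoutendijk's theorem [8]. Bounding the step by the directional derivative under strong convexity is familiar from Byrd, Nocedal and Yuan [2]. Orthogonality of the new gradient to the preceding step underlies the analysis of Polak and Ribière [9]. Closest in spirit to our treatment of QNWS2 is the work of Dai et al. [3], who dispense with sufficient descent in the analysis of conjugate gradient methods.

Section 2 recalls the updates, and Section 3 contains the complete convergence proof. Section 4, which the proof does not use, shows what can happen to QNWS2 when (1.3) is not imposed.

## 2 The weak secant updates

For $s^Ty>0$, define

$$H^{QN1}(s,y)=\theta I+\frac{y^Ts-\theta y^Ty}{(y^Ty)^2}\,yy^T,\qquad \theta=\min\Big\{1,\frac{y^Ts}{y^Ty}\Big\}, \tag{2.1}$$

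$$H^{QN2}(s,y)=\theta I+\frac{s^Ts-\theta s^Ty}{s^Ts\,y^Ty+(s^Ty)^2}\,(sy^T+ys^T),\qquad \theta=\min\Big\{1,\frac{s^Ts}{s^Ty}\Big\}. \tag{2.2}$$

QNWS1 and QNWS2 are the iteration (1.2) with $H_{k+1}=H^{QN1}(s_k,y_k)$ and $H_{k+1}=H^{QN2}(s_k,y_k)$, respectively. We need three properties, each visible in the formulas.

- **(P1)** Both maps are continuous on $\{s^Ty>0\}$, and are unchanged when $s$ and $y$ are multiplied by the same nonzero scalar.
- **(P2)** If $z\ne0$, then $z^TH^{QN1}(s,y)z\ge\theta\|z\|^2>0$, because the coefficient of $yy^T$ is nonnegative.
- **(P3)** If $z\ne0$ and $z^Ts=0$, then $z^TH^{QN2}(s,y)z=\theta\|z\|^2>0$.

By *backtracking* with parameters $c,\tau\in(0,1)$, we mean taking as $\alpha_k$ the first $\alpha\in\{1,\tau,\tau^2,\dots\}$ that satisfies the Armijo condition

$$f(x_k+\alpha d_k)\le f(x_k)+c\,\alpha\,g_k^Td_k. \tag{2.3}$$

## 3 Convergence analysis

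Let $D=\{x:f(x)\le f(x_0)\}$. The hypotheses on $f$ are those of [6].

**Assumption 3.1** The function $f$ is twice continuously differentiable, $D$ is convex, and there are constants $m,M>0$ such that, for all $x,z\in D$,

1. $\|g(x)-g(z)\|\le M\|x-z\|$;
2. every eigenvalue of $\nabla^2f(x)$ is at least $m$.

Taylor's formula gives

$$f(z)\ge f(x)+g(x)^T(z-x)+\tfrac m2\|z-x\|^2,\qquad x,z\in D. \tag{3.1}$$

Taking $x=x_0$ shows that the closed set $D$ is bounded. Hence $f$ has a global minimizer $x^*\in D$. Adding (3.1) to its copy with $x$ and $z$ exchanged gives $(g(z)-g(x))^T(z-x)\ge m\|z-x\|^2$, so $x^*$ is the only zero of $g$ in $D$. For distinct $x_k,x_{k+1}\in D$, the vectors $u_k=s_k/\|s_k\|$ and $v_k=y_k/\|s_k\|$ therefore satisfy

$$\|u_k\|=1,\qquad \|v_k\|\le M,\qquad u_k^Tv_k\ge m. \tag{3.2}$$

A run that reaches $g_k=0$ in $D$ stops at $x^*$. We therefore consider infinite runs with $g_k\neq0$ and $s_k\ne0$, the latter being necessary for the updates to be defined.

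The first lemma is due to Byrd and Nocedal [1]. It is not needed for the theorems as stated in [6], and serves only for the last sentence of Theorem 3.1.

**Lemma 3.1** *Under Assumption 3.1, if $x_k\in D$ and $g_k^Td_k<0$, then backtracking terminates, and (1.3) or (1.4) holds with $\eta_1=c\tau(1-c)/M$ and $\eta_2=c$.*

*Proof* Let $\phi(t)=f(x_k+td_k)-f(x_k)-ct\,g_k^Td_k$, so that $\phi(0)=0$ and $\phi'(0)<0$. If $\alpha$ is rejected, then $\phi(\alpha)>0$, so $\phi$ attains a negative minimum over $[0,\alpha]$ at an interior point $t$. Thus $x_k+td_k\in D$, and $\phi'(t)=0$ gives

$$(1-c)|g_k^Td_k|=(g(x_k+td_k)-g_k)^Td_k\le M\alpha\|d_k\|^2.$$

Hence only finitely many trials are rejected. If $\alpha_k=1$, then (2.3) is (1.4). Otherwise the display holds for $\alpha=\alpha_k/\tau$, and (2.3) gives (1.3). □

The next lemma treats both methods at once.

**Lemma 3.2** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated with $H=H^{QN1}$ or $H=H^{QN2}$. Suppose that each step satisfies either (1.3), or (1.4) with $g_k^Td_k\le0$. If $x_k\not\to x^*$, then $(g_{k+1},u_k,v_k)$ has a limit point $(\bar g,u,v)$ with*

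$$\bar g\ne0,\qquad u^Tv>0,\qquad \bar g^TH(u,v)\bar g=0.$$

*Proof* The decreases $\delta_k=f(x_k)-f(x_{k+1})$ are nonnegative, so the iterates stay in the compact set $D$ and $\delta_k\to0$. By (3.2), there is a subsequence along which $(x_{k+1},u_k,v_k)\to(\bar x,u,v)$, with $\bar x\in D\setminus\{x^*\}$ and $u^Tv\ge m$. Then $\bar g=g(\bar x)\ne0$. Along this subsequence, (P1) gives

$$d_{k+1}=-H(u_k,v_k)g_{k+1}\to-H(u,v)\bar g.$$

In particular $d_{k+1}$ is bounded there, so the hypothesis on the steps yields

$$|\bar g^TH(u,v)\bar g|=\lim|g_{k+1}^Td_{k+1}|\le\lim\max\Big\{\|d_{k+1}\|\sqrt{\delta_{k+1}/\eta_1},\ \delta_{k+1}/\eta_2\Big\}=0.\qquad\square$$

**Theorem 3.1** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by QNWS1. If each step satisfies at least one of (1.3) and (1.4), then $x_k\to x^*$. In particular, QNWS1 with backtracking is well defined and converges to $x^*$.*

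*Proof* By induction, using (3.2) and (P2), we have $x_k\in D$ and $g_k^Td_k<0$ for all $k$. Thus Lemma 3.2 applies. The limit point it provides when $x_k\not\to x^*$ contradicts (P2). For backtracking, Lemma 3.1 supplies the hypothesis at each stage of the induction. □

**Theorem 3.2** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by QNWS2. If every step satisfies (1.3), then $x_k\to x^*$.*

*Proof* By (1.3), the values $f(x_k)$ are nonincreasing, hence convergent, and $|g_k^Tu_k|=|g_k^Td_k|/\|d_k\|\to0$. By (3.1), $g_k^Ts_k+\frac m2\|s_k\|^2\le0$, so $\|s_k\|\le\frac2m|g_k^Tu_k|\to0$. Therefore

$$|g_{k+1}^Tu_k|\le|g_k^Tu_k|+M\|s_k\|\to0.$$

If $x_k\not\to x^*$, the limit point of Lemma 3.2 thus has $\bar g^Tu=0$, which contradicts (P3). □

These two statements contain Theorems 3.1 and 3.2 of [6], where both (1.3) and (1.4) are assumed.

## 4 Counterexamples

One might read the hypothesis of [6] as "(1.3) *or* (1.4) at each step", since that is what backtracking provides. Theorem 3.1 covers this reading for QNWS1. We now show that it is false for QNWS2.

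For $h>1$ and $r\ge0$, put

$$N=h(h-1)+2r^2,\qquad a=\frac{h-1}{N},\qquad b=\frac{2r}{N}. \tag{4.1}$$

Then $0<a<1$ and $(1-a)/(2a^2+b^2)=N/2$. Hence (2.2) has $\theta=1$ and gives

$$H^{QN2}\left(\begin{pmatrix}1\\0\end{pmatrix},\begin{pmatrix}a\\b\end{pmatrix}\right)=\begin{pmatrix}h&r\\r&1\end{pmatrix}. \tag{4.2}$$

**Example 4.1** Consider the strongly convex quadratic $f(t,z)=(t^2+16tz+70z^2)/35-t$, with $x_0=0$ and $c=0.3$, the value used in [6]. The unit step is accepted, and

$$s_0=(1,0)^T,\qquad y_0=\tfrac1{35}(2,16)^T,\qquad g_1=\tfrac1{35}(-33,16)^T.$$

By (4.2) with $h=3/2$ and $r=2$, the matrix $H_1$ has determinant $-5/2$. This contradicts the bound $z^TH_{k+1}z\ge\|z\|^2$ asserted for $\theta=1$ in [6, (3.26)]. Moreover, $g_1^Td_1=89/490>0$, so by convexity no positive step satisfies (2.3).

Convergence can fail even when every direction is a descent direction. To show this, we prescribe iterates and gradients and then fit a function to them. This strategy goes back at least to Powell [10], and has recently been used for strongly convex functions in [5, 7, 11].

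**Proposition 4.1** *There are $f:\mathbb R^2\to\mathbb R$ and $x_0$ satisfying Assumption 3.1 for which QNWS2 with backtracking, for any $c\in(0,1/3]$, behaves as follows. Every $H_k$ is positive definite, every unit step is accepted (so (1.4) always holds), and $x_k$ converges to a nonstationary point.*

*Proof* *Step 1: the matrices.* Set $\Delta_0=1$, $\Delta_1=2$, and $\Delta_k=2^{3-k}$ for $k\ge2$. We choose numbers $r_k$, put $h_k=r_k^2+\Delta_k$, and let $(a_k,b_k)$ be given by (4.1) at $(h_{k+1},r_{k+1})$. We require

$$r_{k+1}-r_k=\Delta_k(b_k+a_kr_{k+1}). \tag{4.3}$$

Take $r_0=r_1=0$ and $r_2=1$. Then $(a_0,b_0)=(\frac12,0)$ and $(a_1,b_1)=(\frac14,\frac14)$, so (4.3) holds for $k=0,1$.

Whenever $r\ge1$ and $h>r^2$, we have $N\ge r(h-1)+2r=r(h+1)$, and hence $b+ar=r(h+1)/N\in(0,1]$. For each $k\ge2$, the intermediate value theorem therefore gives a solution $r_{k+1}\in(r_k,r_k+\Delta_k]$ of (4.3).

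It follows that $r_k\to r_\infty\in(1,5]$ and $h_k\to r_\infty^2>1$. Consequently $(a_k,b_k)\to(a_\infty,b_\infty)$ with $a_\infty>0$, and $\mu=\inf_k a_k>0$. For $r\ge1$ we also have $N\ge h^2-h+2>3(h-1)$, so $a_k<1/3$ for $k\ge1$. Thus $a_k\Delta_k\le2/3$ for all $k\ge0$.

*Step 2: the points and gradients.* Starting from $t_0=0$ and $p_0=1$, define

$$t_{k+1}=t_k-\Delta_kp_k,\qquad p_{k+1}=(1-a_k\Delta_k)p_k,\qquad q_k=-r_kp_k.$$

Since $\sum\Delta_k<\infty$, the $p_k$ decrease to a limit $p_\infty>0$, and the $t_k$ decrease strictly to a finite limit $t_\infty$. By (4.3),

$$(p_{k+1}-p_k,\ q_{k+1}-q_k)=(t_{k+1}-t_k)\,(a_k,b_k). \tag{4.4}$$

*Step 3: the function.* Choose a continuous $\beta:[0,1]\to[0,1+\mu/2]$ with $\beta(0)=\beta(1)=0$ and $\int_0^1\beta=1$. Define $p,q:\mathbb R\to\mathbb R$ by $(p,q)(0)=(1,0)$ and

$$(p',q')(t)=(a_\infty,b_\infty)+\beta\Big(\frac{t-t_{k+1}}{t_k-t_{k+1}}\Big)(a_k-a_\infty,\ b_k-b_\infty),\qquad t\in[t_{k+1},t_k],$$

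with $(p',q')=(a_\infty,b_\infty)$ outside these intervals. The derivatives are bounded, and they are continuous because $(a_k,b_k)$ converges. Also $p'\ge\mu/2$, since $a_k,a_\infty\in[\mu,1]$. By (4.4), $p(t_k)=p_k$ and $q(t_k)=q_k$.

Let $Q=\sup|q'|>0$, $\kappa=8Q/\mu$, and

$$f(t,z)=\int_0^tp(\xi)\,d\xi+\frac1\kappa\int_t^{t+\kappa z}q(\xi)\,d\xi+\frac L2z^2.$$

Then $f$ is twice continuously differentiable, $\nabla f(t,0)=(p(t),q(t))^T$, and

$$f_{tt}=p'(t)+\frac{q'(t+\kappa z)-q'(t)}{\kappa}\ge\frac\mu4,\qquad |f_{tz}|\le Q,\qquad f_{zz}\ge L-\kappa Q.$$

For a sufficiently large constant $L$, the Hessian is bounded and uniformly positive definite on $\mathbb R^2$. Hence Assumption 3.1 holds.

*Step 4: the run.* Start at $x_0=0$. We show by induction that

$$x_k=(t_k,0)^T,\qquad H_k=\begin{pmatrix}h_k&r_k\\r_k&1\end{pmatrix}.$$

This holds for $k=0$. If it holds for $k$, then $\det H_k=\Delta_k>0$, so $H_k$ is positive definite. Also $g_k=p_k(1,-r_k)^T$ and $d_k=(-\Delta_kp_k,0)^T$. By convexity,

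$$f(x_k+d_k)-f(x_k)\le g(x_k+d_k)^Td_k=(1-a_k\Delta_k)\,g_k^Td_k\le\tfrac13\,g_k^Td_k.$$

Thus the unit step is accepted and $x_{k+1}=(t_{k+1},0)^T$. Now (4.4), (P1) and (4.2) give the claimed $H_{k+1}$.

Finally, $x_k\to(t_\infty,0)^T$, where the first component of the gradient is $p_\infty>0$. □

## 5 Conclusion

Under Assumption 3.1 and the stated decrease conditions, both convergence theorems of Lim and Leong follow from one limit point lemma and three immediate properties of the updates. Like those theorems, our results make no claim about the rate of convergence. Armijo backtracking suffices for QNWS1. For QNWS2 it does not suffice, whereas condition (1.3) at every step does.
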